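\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}

\title{\bf A Nearly Sharp Trade-off between Products and Fibers for the
High Order Tensor Interpolatory Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a logarithm, how many fibers a CUR-type Tucker
decomposition must request when they are chosen from only $s$ products of tensor
unfoldings with vectors. We fix the order $d\ge3$, take side lengths at least $r$,
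work in exact arithmetic, and require the fibers to be named before they are read.
Every randomized adaptive rule that comes within a finite factor of the best
multilinear rank-$(r,\ldots,r)$ error with probability $1/2$ needs
$\Omega\big(r+(r/s)^{(d-1)/(d-2)}\big)$ fibers in some mode. For every $s$ above a
constant, we construct a rule that matches this bound up to a factor $O(\log r)$
and comes within $1+\epsilon$ of the best error on every tensor. The constants
depend only on $d$, $\epsilon$ and the failure probability. Forming the core tensor
is not included in $s$.
\end{abstract}

\section{Introduction}

Tensor decompositions built from actual fibers are attractive because their factors
retain the meaning, the sparsity and the signs of the data. For
$\X\in\R^{I_1\times\cdots\times I_d}$, the CUR-type Tucker decomposition of Drineas
and Mahoney \cite{DM} has the form
\begin{equation}\label{hoid}
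\widehat{\X}=\mathcal{G}\times_1C_1\cdots\times_dC_d,\qquad
\mathcal{G}=\X\times_1C_1^\dagger\cdots\times_dC_d^\dagger ,
\end{equation}
where $C_n$ consists of columns of the unfolding $X_{(n)}$. Saibaba \cite{Sai}
developed it under the name higher order interpolatory decomposition (HOID), and
Begovi\'c Kova\v{c} \cite{Beg} proposed a hybrid form that keeps fibers in only $t$
modes. With full access to $\X$, Cortinovis and Kressner \cite{CK} find $r$ fibers
per mode whose error is within a factor $\sqrt{d(r+1)}$ of the best multilinear
rank-$(r,\ldots,r)$ error.

Locating good fibers costs far more than reading them, since each product of an
unfolding with a dense vector touches the whole tensor. Cao, Wei and Xie \cite{CWX}
reduce this cost with the L-DEIM procedure \cite{GH}, which extracts $r$ indices
from $\widehat r\le r$ singular vectors. Their randomized HOID spends
$2\widehat r+p$ products per mode, where $p$ is an oversampling parameter, and they
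recommend $\widehat r=r/2$ on empirical grounds. Their error bounds involve
$\sigma_{\widehat r+1}$, however, and do not improve as $r$ grows. This leaves open
how far the number of products can be lowered if rank-$r$ accuracy is to be
guaranteed, and how many additional fibers the saving costs.

In this paper we show that, for $d\ge3$ and $s$ products in total, the answer is
governed by
\begin{equation}\label{phi}
\varphi(r,s)=r+\left(\frac rs\right)^{\frac{d-1}{d-2}} .
\end{equation}
We consider rules that, like those in \cite{CWX}, first compute their products and
then name their fibers. If all $I_n\ge r$, every such rule with a relative error
guarantee needs $\Omega(\varphi(r,s))$ fibers in some mode, however it adapts its
products (Theorem \ref{thm:lower}). Conversely, once $s$ exceeds a constant,
$O(\varphi(r,s)\log 2r)$ fibers per mode give the error factor $1+\epsilon$ for
every tensor. After being read, they can be thinned to $r$ per mode with the factor
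$O(\sqrt{dr})$, the same order as in \cite{CK} (Theorem \ref{thm:main}). Here $d$,
$\epsilon$ and the failure probability are fixed. For third order tensors the number
of fibers is thus $r+r^2/s^2$ up to a logarithm. The saving comes from using products
in the other modes to select the fibers of mode $n$. If each mode is treated on its
own, as in \cite{CWX}, then $\widehat r<(r-p)/2$ already forces $r^{d-1}/2$ fibers
(Corollary \ref{cor:modewise}).

Several earlier methods are related. The Tucker algorithms in \cite{SGLTU,HN} use
sketches whose size is at least the target rank; the closest is \cite{HN}, which
samples fibers by the leverage scores of a single-mode sketch. Shah, Rao and Tang
\cite{SRT} recover a tensor from four contractions, assuming a CP decomposition with
linearly independent factors. Song, Woodruff and Zhong \cite{SWZ} select fibers by
sparse sketching, with access to individual entries. IterativeCUR \cite{PPNM} uses a
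small matrix sketch but reads rows and columns between selections, and our lower
bound applies to such schemes only if these reads are counted as products. Lower
bounds for products with a single matrix appear in \cite{SWYZ,HHT}. To our knowledge,
neither side of the trade-off \eqref{phi} was known.

The paper proceeds as follows. Section 2 fixes the notation and the model. Section 3
proves the lower bounds. Section 4 presents and analyzes the selection algorithm for
one mode, and Section 5 applies it to the HOID and the hybrid decomposition.
Section 6 concludes.

\section{Preliminaries}

\subsection{Background on tensors}

We follow the notation of \cite{KB}. The spectral norm is $\|\cdot\|$, the conjugate
transpose is $A^*$, and $\preceq$ is the semidefinite order. For $A\succeq0$ we write
$A^{\dagger/2}=(A^\dagger)^{1/2}$. Let
\[
\tau_r(A)=\sum_{i>r}\sigma_i(A)^2,\qquad
E_r(\X)=\min\{\|\X-\mathcal Y\|_F:\ \rank Y_{(n)}\le r\text{ for all }n\}.
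\]
Then $\tau_r(X_{(n)})\le E_r(\X)^2$. Throughout, $d\ge3$ and
$1\le r\le\min_nI_n$. For orthogonal projectors $P_n$, \cite[Lemma 2.1]{Sai} gives
\begin{equation}\label{modes}
\|\X-\X\times_1P_1\cdots\times_dP_d\|_F^2\le\sum_{n=1}^d\|(I-P_n)X_{(n)}\|_F^2 .
\end{equation}

\subsection{Subset selection rules}

A \emph{product} is an evaluation of $X_{(n)}^\T f$ or $X_{(n)}z$, for any mode $n$
and any real vector. An \emph{$(s,q)$-rule} is a randomized measurable procedure that
learns about $\X$ only through at most $s$ products, each of which may depend on the
earlier answers, and then names at most $q$ fibers in each mode. Arithmetic is exact.
We do not count the work done on the answers or the evaluation of the core in
\eqref{hoid}.

A rule is \emph{$r$-reliable} if, whenever $E_r(\X)=0$, the named mode-$1$ fibers
span $\Ran X_{(1)}$ with probability at least $1/2$. Any guarantee
$\|\X-\widehat\X\|_F\le K E_r(\X)$ that holds with probability $1/2$ implies
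reliability, even if $K$ depends on the dimensions. The same is true for a hybrid
decomposition that keeps fibers in mode $1$.

We use two known results on subset selection.

\begin{lemma}[\cite{DR}]\label{lem:css}
For every real matrix $A$ one can compute a matrix $C$ of at most $r$ of its columns
with $\|(I-CC^\dagger)A\|_F^2\le(r+1)\tau_r(A)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.1]{RV}}]\label{lem:rv}
There is an absolute constant $c_0$ with the following property. Let
$v_1,\ldots,v_q$, $q\ge2$, be independent copies of a real random vector $v$ with
$\|v\|^2\le\Lambda$ and $\|\E vv^\T\|\le1$. If $a=c_0\sqrt{\Lambda\log(q)/q}<1$, then
$\E\|q^{-1}\sum_iv_iv_i^\T-\E vv^\T\|\le a$.
\end{lemma}

\section{Lower bounds for HOID}

Our hard tensors have one indispensable fiber, which differs very slightly from a
combination of the others. We first show that a random low-rank matrix conceals such
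a perturbation from adaptive products. Conditioning a Gaussian matrix on earlier
answers is a standard device in query lower bounds; see, for example, \cite{SWYZ}.

\begin{lemma}\label{lem:hide}
Let $M=A_1G_1+G_2A_2$, where $A_1\in\R^{r\times a_1}$, $G_1\in\R^{a_1\times N}$,
$G_2\in\R^{r\times a_2}$ and $A_2\in\R^{a_2\times N}$ have independent standard
Gaussian entries, and fix $\Delta\in\R^{r\times N}$. Suppose that a randomized adaptive
procedure multiplies its input by at most $a_1$ vectors from the left and at most
$a_2$ from the right. As $\alpha\to0$, the probability of any given output on
$M+\alpha\Delta$ tends to its probability on $M$.
\end{lemma}

\begin{proof}
By dominated convergence we may fix the random choices of the procedure. At any stage,
let $F$ and $V$ be orthonormal bases for the left and right vectors used so far. The
answers are equivalent to the orthogonal projection of the input onto
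\[
\mathcal L=\{FP+P'V^\T:\ P,P'\text{ arbitrary}\}.
\]
We record as the $i$th answer $y_i$ the coordinates of the input in an orthonormal
basis, chosen by Gram--Schmidt, of the orthogonal complement of the old $\mathcal L$
in the new one. The transcript $y=(y_1,\ldots,y_i)$ determines the next $\mathcal L$.
Transcripts form a finite disjoint union of Borel subsets of Euclidean spaces, which we
equip with Lebesgue measure.

Call $A=(A_1,A_2)$ \emph{regular} if $A_1^\T F$ and $A_2V$ have full column rank. For
each fixed transcript, almost every $A$ is regular at the next stage. If $A$ is regular,
the linear map taking $(G_1,G_2)$ to the projection of $M$ is onto $\mathcal L$. Indeed,
if $W\in\mathcal L$ is orthogonal to its image, then $A_1^\T W=0$ and $WA_2^\T=0$.
Write $W=FP+P'V^\T$ with $PV=0$. Then $A_1^\T FP=A_1^\T W(I-VV^\T)=0$ gives $P=0$, and
$P'(A_2V)^\T=0$ gives $P'=0$.

Each query is a function of the earlier answers. Hence, given $A$ and $y$, the pair
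$(G_1,G_2)$ is a standard Gaussian vector conditioned on the linear equations recorded
in $y$. Only the right-hand sides of these equations depend on $\alpha$, and they do so
affinely. If $A$ is regular at the next stage, the next answer is therefore a
nondegenerate Gaussian vector, with covariance independent of $\alpha$ and mean affine
in $\alpha$. By Fubini's theorem, the irregular pairs $(A,y)$ form a Lebesgue null set,
which does not depend on $\alpha$. Induction on $i$ now shows that $(A,y)$ has a
density that is continuous in $\alpha$ at almost every point. By Scheff\'e's lemma, the
law of the transcript converges in total variation as $\alpha\to0$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $a_1+a_2<r$. Suppose that a procedure as in Lemma \ref{lem:hide} names at most $q$
columns, and that for every $r\times N$ input they span its range with probability at
least $1/2$. Then $q\ge N/2$.
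\end{lemma}

\begin{proof}
On the random input $M$, some column $c$ is named with probability at most $q/N$. Take
$\Delta=e_1e_c^\T$ and $\alpha\ne0$. Almost surely $e_1\notin\Ran[A_1,G_2]$. In that
case column $c$ of $M+\alpha\Delta$ lies outside this range, and all other columns lie
inside it. Thus $c$ is named with probability at least $1/2$ on $M+\alpha\Delta$. Let
$\alpha\to0$.
\end{proof}

The next theorem is the lower half of the trade-off.

\begin{theorem}\label{thm:lower}
For $s\ge1$, every $r$-reliable $(s,q)$-rule satisfies
\[
q\ \ge\ \max\left\{r,\ \frac12\left\lfloor\Big(\frac{r-1}{2s}\Big)^{\frac1{d-2}}
\right\rfloor^{d-1}\right\}\ \ge\ c_d\,\varphi(r,s),
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{proof}
A diagonal tensor with $r$ nonzero entries gives $q\ge r$. Let $w$ be the integer part
in the statement, and assume $w\ge1$. Since $w\le r$, every tensor supported on the box
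$\{1,\ldots,r\}\times\{1,\ldots,w\}^{d-1}$ has $E_r(\X)=0$. We identify such a tensor
with the $r\times w^{d-1}$ mode-$1$ unfolding $M$ of the box.

A product in mode $1$ is one left or right product with $M$. Let $n\neq1$, and let $j$
run over the $w^{d-2}$ values of the indices other than $i_1$ and $i_n$. The entries of
$X_{(n)}^\T f$ are $\sum_{i_n}f(i_n)x(i_1,i_n,j)$, so they follow from one right product
with $M$ for each $j$. The entries of $X_{(n)}z$ are
$\sum_j\sum_{i_1}z(i_1,j)x(i_1,i_n,j)$, so they follow from the left products
$z(:,j)^\T M$. Lemma \ref{lem:matrix} therefore applies with
$a_1=a_2=sw^{d-2}\le(r-1)/2$, and it gives $q\ge w^{d-1}/2$.

For the last inequality, if $w\ge1$ then $w\ge\frac12(r/(4s))^{1/(d-2)}$. If $w=0$,
then $r\le2s$ and $\varphi(r,s)\le r+4$.
\end{proof}

For rules that process the modes separately, we can apply Lemma \ref{lem:matrix}
directly to the box $\{1,\ldots,r\}^d$.

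\begin{corollary}\label{cor:modewise}
Suppose that an $r$-reliable rule selects its mode-$1$ fibers using only $a_1$ products
with $X_{(1)}^\T$ and $a_2$ products with $X_{(1)}$, where $a_1+a_2<r$. Then
$q\ge r^{d-1}/2$.
\end{corollary}

The randomized L-DEIM based HOID of \cite{CWX} has $a_1=\widehat r+p$ and
$a_2=\widehat r$. For $\widehat r<(r-p)/2$, no replacement of its index selection step
can make it reliable with fewer than $r^{d-1}/2$ fibers.

\section{Randomization for fiber selection}

\subsection{The sampling algorithm}

Fix a mode $n$, and put $X=X_{(n)}\in\R^{I_n\times N}$ and $k=d-1$. Let
$N_1,\ldots,N_k$ be the sizes of the other modes, so that
$\mathbb C^N=\mathbb C^{N_1}\otimes\cdots\otimes\mathbb C^{N_k}$. For
$h\in\mathbb C^{N_m}$ let
\[
L_m(h)=I\otimes\cdots\otimes h\otimes\cdots\otimes I\in\mathbb C^{N\times(N/N_m)},
\]
with $h$ in position $m$. The matrix $XL_m(h)$ is a rearrangement of the contraction of
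$\X$ with $h$ in that mode. It costs two products, one for each of the real and
imaginary parts of $h$. A \emph{sketch} with block size $b$ is the block row
\[
Y=[\,Y_{ml}\,]_{m\le k,\ l\le b},\qquad Y_{ml}=XL_m(h_{ml}),
\]
where the $h_{ml}$ are independent standard complex Gaussian vectors, normalized by
$\E hh^*=I$. Then $\E YY^*=kb\,XX^\T$. For $\lambda\ge0$ define
\begin{equation}\label{defs}
G=YY^*+\lambda I,\qquad B_m=\frac1b\sum_{l=1}^bY_{ml}^*G^\dagger Y_{ml},\qquad
H=\sum_{m=1}^k(I-\widetilde B_m).
\end{equation}
Here $\widetilde B_m=\sum_iL_m(e_i)B_mL_m(e_i)^\T$ is $B_m$ extended by the identity on
the $m$th factor. Since $Y_{ml}Y_{ml}^*\preceq G$, we have $0\preceq B_m\preceq I$ and
$H\succeq0$.

Our aim is to sample by ridge leverage scores \cite{AM,CMM}. The usual estimator
\cite{DMMW} multiplies $X$ by the inverse square root of a sketched Gram matrix and then
estimates the column norms with a second Gaussian matrix. This is not enough here,
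because for $b\ll r$ the sketch can miss entire directions of $\Ran X$. We show that the
damage is confined to the eigenvectors of $H$ with small eigenvalues, and that there are
few of these. Algorithm \ref{alg} samples from their span separately. We set
$\eta=1/(64k^2)$.

\begin{algorithm}[htb]
\caption{Randomized fiber selection for one mode}\label{alg}
\begin{algorithmic}[1]
\Require Products with $\X$, mode $n$, rank $r$, and integers $b$, $\nu$, $q$.
\State Draw independent sketches $Y^{(1)},\ldots,Y^{(\nu)}$ and $Y$ with block size $b$.
\State Set $\lambda=\max_i\tau_r(Y^{(i)})/r$, and form $G$ and $H$ from $Y$ by
\eqref{defs}.
\State Let $\Phi$ be the spectral projector of $H$ for the eigenvalues in $[0,\eta]$.
\State Draw a standard complex Gaussian $\Omega\in\mathbb C^{b\times I_n}$, and compute
$Z=(\Omega G^{\dagger/2})X(I-\Phi)$.
\State Set $\pi_c=\frac12\,\Phi_{cc}/\tr\Phi+\frac12\,\|Ze_c\|^2/\|Z\|_F^2$ for
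$c=1,\ldots,N$, reading $0/0$ as $1/N$.
\State Draw $c_1,\ldots,c_q$ independently from $\pi$.
\State \Return these indices and
$S=[\,e_{c_i}/\sqrt{q\pi_{c_i}}\,]_{i\le q}\in\R^{N\times q}$.
\end{algorithmic}
\end{algorithm}

The algorithm uses $2b(k(\nu+1)+1)$ products in two rounds, namely lines 1 and 4.

\subsection{Probabilistic error analysis}

We begin with an identity obtained by Gaussian integration by parts, a familiar step
for resolvents of random matrices \cite{HT}. It can be viewed as a quantitative form of
Flanders' observation \cite{Fla} that, in a linear space of matrices, every element maps
the kernel of an element of maximal rank into the range of that element.

\begin{lemma}\label{lem:stein}
For fixed $\lambda>0$,
\[
\E\tr(G^{-1}XHX^\T)=\E\sum_{m=1}^k\tr B_m=\frac1b\,\E\tr(G^{-1}YY^*).
\]
\end{lemma}

\begin{proof}
The second equality follows from the definition of $B_m$. Fix $m$ and $l$, and write
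$h=h_{ml}$ and $X_i=XL_m(e_i)$, so that $Y_{ml}=\sum_ih_iX_i$. The Wirtinger derivative
$\partial_i=\partial/\partial h_i$ satisfies $\partial_iY_{ml}=X_i$ and
$\partial_iY_{ml}^*=0$. Hence $\partial_iG^{-1}=-G^{-1}X_iY_{ml}^*G^{-1}$. We apply
$\E[\bar h_if]=\E[\partial_if]$ to $f=\tr(X_i^\T G^{-1}Y_{ml})$, which is smooth and
bounded with bounded derivatives. This gives
\[
\E\tr(Y_{ml}^*G^{-1}Y_{ml})
=\sum_i\E\big[\bar h_i\tr(X_i^\T G^{-1}Y_{ml})\big]
=\sum_i\E\tr\big(G^{-1}X_i(I-Y_{ml}^*G^{-1}Y_{ml})X_i^\T\big).
\]
Average over $l$, use $\sum_iL_m(e_i)L_m(e_i)^\T=I$, and sum over $m$.
\end{proof}

The next lemma justifies choosing $\lambda$ from the data. Its proof uses Fernique's
rotation argument \cite{Fer}.

\begin{lemma}\label{lem:moments}
Let $\lambda\ge0$ be fixed and satisfy $\Pr[\tau_r(Y)\le r\lambda]\ge3/4$. Then
$\Ran(XHX^\T)\subseteq\Ran G$ almost surely, and
\[
\E\tr(G^\dagger XHX^\T)\le\frac{14r}b,\qquad \E\sum_{m=1}^k\tr B_m\le\frac{14r}b .
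\]
\end{lemma}

\begin{proof}
First let $\lambda>0$. For $A\succeq0$ put
$\psi(A)=\tr(A(A+\lambda I)^{-1})=\tr(I-\lambda(A+\lambda I)^{-1})$. The second
expression shows that $\psi$ is monotone, and the first gives
$\psi(A+A')\le\psi(A)+\psi(A')$. Collect the $h_{ml}$ into one vector $h$, on which $Y$
depends linearly. Set $f(h)=\psi(Y(h)Y(h)^*)$ and $P(y)=\Pr[f(h)>y]$. Since
$f\le r+\tau_r(Y)/\lambda$, we have $P(2r)\le1/4$.

Let $\xi$ be an independent copy of $h$. Then $h_\pm=(h\pm\xi)/\sqrt2$ are two
independent copies of $h$. From $h=\sqrt2h_\pm\mp\xi$ we obtain
\[
Y(h)Y(h)^*\preceq4Y(h_\pm)Y(h_\pm)^*+2Y(\xi)Y(\xi)^*,
\]
and so $f(h)\le4f(h_\pm)+2f(\xi)$. For $y\ge2r$, the conditions $f(h)>6y$ and
$f(\xi)\le2r$ thus force both $f(h_+)>y$ and $f(h_-)>y$. Therefore
$\frac34P(6y)\le P(y)^2$, and by induction $P(6^j\cdot2r)\le\frac34\,3^{-2^j}$. It follows
that
\[
\E f\le2r\Big(1+\frac{15}4\sum_{j\ge0}6^j3^{-2^j}\Big)\le14r ,
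\]
and Lemma \ref{lem:stein} gives the claim.

If $\lambda=0$, the hypothesis also holds for every $\lambda'>0$. As
$\lambda'\downarrow0$, the corresponding matrices $B_m'$ increase to $B_m$, which proves
the second bound. Since $H'\succeq H$, we also have
$\E\tr((G+\lambda'I)^{-1}XHX^\T)\le14r/b$. Monotone convergence gives the range
inclusion and the first bound.
\end{proof}

We now count the small eigenvalues of $H$. For coordinate projectors $B_m$, the
following estimate is, up to its constant, the Loomis--Whitney inequality \cite{LW}.
Trace versions of that inequality are due to Carlen and Lieb \cite{CL}. We need a version
for approximate intersections of subspaces, with a tolerance independent of the
dimensions.

\begin{lemma}\label{lem:lw}
Suppose that $0\preceq B_m\preceq I$ and $\tr B_m\le\kappa$ for $m=1,\ldots,k$, where
$\kappa>0$. Then $D=\rank\Phi$ satisfies $D\le(\kappa/\eta)^{k/(k-1)}$.
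\end{lemma}

\begin{proof}
Assume $D\ge1$ and let $u=\eta D/\kappa$. We define orthogonal projectors $P_j$ on the
first $j$ factors for $j=k,\ldots,0$, starting with $P_k=\Phi$. Given $P_j$, let
\[
R_j=\sum_{i=1}^{N_j}(I\otimes e_i)^\T P_j(I\otimes e_i)\succeq0
\]
be its partial trace over the $j$th factor. Let $P_{j-1}$ be the spectral projector of
$R_j$ for the eigenvalues greater than $u$. Since $\tr R_j=\rank P_j$, we have
$\rank P_{j-1}\le\rank P_j/u$. In particular, the scalar $P_0\in\{0,1\}$ satisfies
$P_0\le D/u^k$. It suffices to prove $P_0=1$, because $u^k\le D$ is the claimed bound.

Extend every $P_j$ by the identity to $\mathbb C^N$, and put
$\omega_j=\|(I-P_j)\Phi\|_F^2/D$. Then $\omega_k=0$. With $Q=I-P_{j-1}$,
\begin{equation}\label{three}
D\omega_{j-1}=\tr\big(\Phi Q(I-P_j)\Phi\big)
+\tr\big(\Phi(I-\widetilde B_j)QP_j\Phi\big)+\tr\big(\Phi\widetilde B_jQP_j\big).
\end{equation}
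We bound the moduli of these terms by the Cauchy--Schwarz inequality. The first is at
most $D\sqrt{\omega_{j-1}\omega_j}$. The second is at most $D\sqrt\eta$, because
$(I-\widetilde B_j)^2\preceq H$ and $\tr(\Phi H)\le\eta D$. For the third, both $Q$ and
$\widetilde B_j$ act as the identity on the $j$th factor. Let $R_j'$ be $R_j$ with its
eigenvalues greater than $u$ replaced by zero. Tracing out the $j$th factor gives
\[
\|\widetilde B_jQP_j\|_F^2=\tr\big(\widetilde B_j^2\,QP_jQ\big)
=\tr\big(B_j^2(R_j'\otimes I)\big)\le u\kappa=\eta D .
\]
So the third term is also at most $D\sqrt\eta$. Now \eqref{three} yields
$\omega_{j-1}\le\frac12(\omega_{j-1}+\omega_j)+2\sqrt\eta$, that is,
$\omega_{j-1}\le\omega_j+4\sqrt\eta$. Hence $1-P_0=\omega_0\le4k\sqrt\eta=1/2$.
\end{proof}

These lemmas give the following guarantee for Algorithm \ref{alg}.

\begin{theorem}\label{thm:mode}
Let $\zeta\in(0,1]$, $\beta\in(0,1/6)$, $b\ge4k$ and
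$\nu=\lceil\log_{4/3}(1/\beta)\rceil$. There is a constant $c_1=c_1(k,\zeta,\beta)$ such
that, if $q\ge c_1\varphi(r,b)\log(2r)$, then with probability at least $1-6\beta$,
\begin{equation}\label{spectral}
XX^\T\preceq(1+\zeta)(XS)(XS)^\T+\zeta\,\frac{\tau_r(X)}r\,I .
\end{equation}
Moreover, $\E\,\tau_r(XS)\le\tau_r(X)$.
\end{theorem}

\begin{proof}
Let $X_r$ be a rank-$r$ truncated SVD of $X$. The last claim follows from
$\tau_r(XS)\le\|(X-X_r)S\|_F^2$ and $\E[SS^\T\mid\pi]\preceq I$. Put
\[
\mu=\tau_r(X)/r,\qquad K=(XX^\T+\mu I)^{\dagger/2},\qquad \ell_c=\|Kx_c\|^2,
\]
where $x_c=Xe_c$. The first $r$ singular values contribute at most $r$ to
$\sum_c\ell_c$, and so do the remaining ones. Thus $\sum_c\ell_c\le2r$.

\emph{The choice of $\lambda$.} Let $y_*$ be the least $y$ with
$\Pr[\tau_r(Y)\le y]\ge3/4$. Then $\Pr[r\lambda<y_*]\le(3/4)^\nu\le\beta$. Projecting $Y$
onto $\Ran X_r$ shows that $\E\tau_r(Y)\le kb\,\tau_r(X)$, so $\E\lambda\le\nu kb\mu$.
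With probability at least $1-2\beta$, therefore, $\lambda$ satisfies the hypothesis of
Lemma \ref{lem:moments} and
\begin{equation}\label{lam}
\lambda\le\nu kb\mu/\beta .
\end{equation}
We fix such a $\lambda$; it is independent of $Y$ and $\Omega$.

\emph{The normalizing constants.} Since $I-\Phi\preceq H/\eta$, Lemma
\ref{lem:moments} shows that $\Ran(X(I-\Phi))\subseteq\Ran G$ almost surely and that
\[
\E\|Z\|_F^2=b\,\E\tr\big(G^\dagger X(I-\Phi)X^\T\big)\le14r/\eta .
\]
Apply Markov's inequality to $\|Z\|_F^2$ and to $\sum_m\tr B_m$, and then use Lemma
\ref{lem:lw}. With probability at least $1-2\beta$,
\begin{equation}\label{mass}
\|Z\|_F^2\le\frac{14r}{\eta\beta},\qquad
\tr\Phi\le\Big(\frac{14r}{b\eta\beta}\Big)^{k/(k-1)} .
\end{equation}

\emph{Comparison of $\pi$ with the scores.} For $x_c\ne0$, the deterministic vector
$\theta=K^2x_c/\sqrt{\ell_c}$ satisfies $\theta^\T x_c=\sqrt{\ell_c}$ and
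$\|X^\T\theta\|^2+\mu\|\theta\|^2=1$. Put $u_c=G^{\dagger/2}X(I-\Phi)e_c$. By the range
inclusion, $x_c=X\Phi e_c+G^{1/2}u_c$. Hence
\begin{equation}\label{split}
\ell_c\le2\Phi_{cc}+2\big(\|Y^*\theta\|^2+\lambda\|\theta\|^2\big)\|u_c\|^2 .
\end{equation}
Let $\Gamma$ denote a sum of $b$ independent standard exponential variables. Then
$\E\Gamma^b\le(2b)^b$ and $\Pr[\Gamma<y]\le y^b/b!\le(3y/b)^b$. Each quadratic form
$h\mapsto\|\theta^\T XL_m(h)\|^2$ has trace $\|X^\T\theta\|^2\le1$. Diagonalizing these
forms writes $\|Y^*\theta\|^2$ as a nonnegative combination of copies of $\Gamma$ with
total weight at most $k$, so its $L^b$ norm is at most $2kb$. Also, given $Y$, the
variable $\|Ze_c\|^2=\|\Omega u_c\|^2$ has the law of $\|u_c\|^2\Gamma$. Set
$\rho=(16r/(\zeta\beta))^{1/b}$. Each of the inequalities
\begin{equation}\label{good}
\|Y^*\theta\|^2\le2kb\rho,\qquad \|u_c\|^2\le\frac{3\rho}{b}\|Ze_c\|^2
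\end{equation}
then fails with probability at most $\rho^{-b}$. Let $\mathcal J$ be the set of $c$ with
$x_c\ne0$ for which both hold. We have $\E\sum_{c\notin\mathcal J}\ell_c\le4r\rho^{-b}$,
so with probability at least $1-\beta$,
\begin{equation}\label{bad}
\sum_{c\notin\mathcal J}\ell_c\le\zeta/4 .
\end{equation}
For $c\in\mathcal J$, relations \eqref{lam}--\eqref{good} and the definition of $\pi$ give
\[
\ell_c\le\big(4\tr\Phi+12k\rho(2\rho+\nu/\beta)\|Z\|_F^2\big)\pi_c
\le c_2\big((r/b)^{k/(k-1)}+r^{1+2/b}\big)\pi_c .
\]
Here and below, $c_2,c_3,c_4$ depend only on $k,\zeta,\beta$. If $b\ge\log_2r$, then
$r^{1+2/b}\le4r$. Otherwise $4k\le b<\log_2r$, and
$r^{1+2/b}\le r^{1+1/(2k)}\le c_3(r/b)^{k/(k-1)}$. In both cases
$\ell_c\le\Lambda\pi_c$ on $\mathcal J$, with $\Lambda=c_4\varphi(r,b)$.

\emph{Sampling.} Fix $Y$ and $\Omega$ satisfying \eqref{mass} and \eqref{bad}. For $c$
drawn from $\pi$, let $v=Kx_c/\sqrt{\pi_c}$ if $c\in\mathcal J$, and $v=0$ otherwise.
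Then $\|v\|^2\le\Lambda$ and
\[
KXX^\T K-\tfrac\zeta4I\preceq\E vv^\T\preceq I .
\]
Since $\varphi(r,b)\le2r^2$, a sufficiently large $c_1$ ensures
$c_0\sqrt{\Lambda\log(q)/q}\le\zeta\beta/4$. By Lemma \ref{lem:rv} and Markov's
inequality, with probability at least $1-\beta$,
\[
KXX^\T K\preceq\frac1q\sum_iv_iv_i^\T+\frac\zeta2I\preceq K(XS)(XS)^\T K+\frac\zeta2I .
\]
Multiplying on both sides by $(XX^\T+\mu I)^{1/2}$ gives
$(1-\zeta/2)XX^\T\preceq(XS)(XS)^\T+\zeta\mu I/2$, which implies \eqref{spectral}. The
failure probabilities sum to $6\beta$.
\end{proof}

\section{Randomization for HOID and hybrid decomposition}

We now run Algorithm \ref{alg} in every mode and read the weighted fibers
$F_n=X_{(n)}S_n$. Keeping all of them gives a HOID \eqref{hoid}. Alternatively, for a fixed
$0\le t\le d$, we form the hybrid decomposition
\begin{equation}\label{hybrid}
\widehat\X_t=\X\times_1(C_1C_1^\dagger)\cdots\times_t(C_tC_t^\dagger)
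\times_{t+1}(U_{t+1}U_{t+1}^\T)\cdots\times_d(U_dU_d^\T).
\end{equation}
Here $C_n$ consists of the at most $r$ fibers that Lemma \ref{lem:css} selects from $F_n$,
and $U_n$ contains the $r$ leading left singular vectors of $F_n$. These factors require no
further products. The case $t=d$ is a HOID with at most $r$ fibers per mode.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\epsilon,\delta\in(0,1)$. There are constants $s_0(d,\delta)$ and
$c(d,\epsilon,\delta)$ such that, for every $s\ge s_0$, this procedure can be run as an
$(s,q)$-rule with two rounds of products and
\[
q\le c\,\varphi(r,s)\log(2r).
\]
For every tensor $\X$ and every fixed $t$, with probability at least $1-\delta$,
\[
\|\X-\widehat\X\|_F\le(1+\epsilon)E_r(\X),\qquad
\|\X-\widehat\X_t\|_F^2\le\frac{6(tr+d)}\delta\,E_r(\X)^2 .
\]
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:mode} with $\zeta=\epsilon^2/d$ and $\beta=\delta/(12d)$. The $d$ runs
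cost $\gamma b$ products, where $\gamma=2d(k(\nu+1)+1)$. Take $s_0=4k\gamma$ and
$b=\lfloor s/\gamma\rfloor$. Then $b\ge4k$ and $b\ge s/(2\gamma)$, which gives the bound on
$q$. With probability at least $1-\delta/2$, relation \eqref{spectral} holds in all modes,
and we assume that it does.

Let $P_n$ be the orthogonal projector onto $\Ran F_n$. By \eqref{spectral},
$\|(I-P_n)X_{(n)}\|^2\le\zeta E_r(\X)^2/r$. Let $\mathcal Y$ attain $E_r(\X)$, and let $W$
be an orthonormal basis of the row space of $Y_{(n)}$. The matrix $X_{(n)}WW^\T$ unfolds a
tensor of the form $\mathcal Y\times_nT$, whose multilinear rank is no larger than that of
$\mathcal Y$. It is also the unique matrix nearest to $X_{(n)}$ with rows in $\Ran W$. By
optimality, $Y_{(n)}=X_{(n)}WW^\T$, and so
$\|(I-P_n)Y_{(n)}\|_F^2\le\zeta E_r(\X)^2$. Since $\widehat\X$ is the orthogonal projection
of $\X$ onto $\bigotimes_n\Ran F_n$, inequality \eqref{modes} applied to $\mathcal Y$ gives
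\[
\|\X-\widehat\X\|_F\le\|\X-\mathcal Y\times_1P_1\cdots\times_dP_d\|_F
\le(1+\sqrt{d\zeta})E_r(\X).
\]

For the second bound, write $X=X_{(n)}$, and let $I-A$ be the projector used in mode $n$ of
\eqref{hybrid}. Let $P$ be the orthogonal projector onto $\Ran(AX_r)$, which has rank at most
$r$. By \eqref{spectral},
\[
\|AX_r\|_F^2\le\|PAX\|_F^2\le(1+\zeta)\|AF_n\|_F^2+\zeta\tau_r(X).
\]
Adding $\|A(X-X_r)\|_F^2\le\tau_r(X)$, we obtain
$\|AX\|_F^2\le2w_n\tau_r(F_n)+2\tau_r(X)$, where $w_n=r+1$ for $n\le t$ and $w_n=1$
otherwise. By the last claim of Theorem \ref{thm:mode} and Markov's inequality,
\[
\sum_nw_n\tau_r(F_n)\le\frac2\delta(tr+d)E_r(\X)^2
\]
with probability at least $1-\delta/2$. Summing over the modes by \eqref{modes} completes the
proof.
\end{proof}

Solving $(r/s)^{(d-1)/(d-2)}=r$ shows where the additional fibers cease to dominate. Theorems
\ref{thm:lower} and \ref{thm:main} thus describe the two ends of the trade-off as follows.

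\begin{corollary}
Fix $d\ge3$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and consider rules that attain the
error $(1+\epsilon)E_r(\X)$ with probability $1-\delta$ on every tensor.
\begin{enumerate}
\item With any fixed number $s\ge s_0$ of products, $q=\Omega(r^{1+1/(d-2)})$ is necessary and
$q=O(r^{1+1/(d-2)}\log2r)$ is sufficient.
\item With $s=O(r^{1/(d-1)})$ products, $q=O(r\log2r)$ is sufficient. Conversely, $s\ge1$ and
$q\le Lr$ imply $s=\Omega\big(r^{1/(d-1)}L^{-(d-2)/(d-1)}\big)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The L-DEIM based HOID saves work by selecting more fibers than it computes vectors. We have
found how far this idea extends for tensors of fixed order $d\ge3$, when the fibers are named
before they are read. Above a constant number $s$ of products, rank-$r$ accuracy costs
$r+(r/s)^{(d-1)/(d-2)}$ fibers per mode, up to constants and a factor $\log r$. We do not know
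whether this factor can be removed. Our hard tensors have a very small singular value, and it
would be interesting to know how the trade-off changes under a bound on the condition number.
We have also left aside the arithmetic cost of processing the sketches and its behavior in
floating point.

\end{document}
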